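\documentclass[aps,pre,onecolumn,notitlepage,amsmath,amssymb,11pt]{revtex4-1}
\usepackage{amsthm}

\newcommand{\ct}{\mathsf{H}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\etal}{\emph{et~al.}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the convergence of subspace dynamic mode decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Subspace dynamic mode decomposition (DMD), due to Takeishi, Kawahara, and Yairi, estimates the stochastic Koopman operator on an invariant subspace from one noisy trajectory. Its convergence was originally argued by computing the covariances of the data at all lags, factorizing the limit of a projected data matrix, and passing to the limit in its singular vectors. We give a shorter proof that needs none of these steps. One comparison with the best low-rank approximation bounds the error by $\varepsilon/(\sigma-\varepsilon)$, where $\varepsilon$ is the norm of the projected residual and $\sigma$ is the least singular value of the projected snapshots. The ratio $\varepsilon/\sigma$ tends to zero because the residual is uncorrelated with the past. One of the two original rank conditions turns out to be unnecessary. We also show that the original statement must be read with as many singular vectors as there are observables, which is the number used in its proof; without this truncation it is false.
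\end{abstract}

\maketitle

\section{Introduction}

The Koopman operator describes a nonlinear dynamical system by a linear map on functions of the state, and its stochastic version does the same for systems driven by noise \cite{Mezic05}. Dynamic mode decomposition (DMD) \cite{Rowley09,Schmid10} estimates this operator from snapshots by least squares.

Observation noise biases that estimate. Dawson \etal~\cite{Dawson16} and Hemati \etal~\cite{Hemati17} corrected the bias for deterministic dynamics by total least squares. Takeishi, Kawahara, and Yairi \cite{TKY} treated observation noise and process noise together with \emph{subspace DMD}. Wanner and Mezi\'c \cite{Wanner22} later did so with a different estimator, a quotient of two lagged covariance matrices.

Theorem~1 of Ref.~\cite{TKY} asserts that subspace DMD converges with probability one to the matrix of the stochastic Koopman operator on an invariant subspace spanned by $n$ observables. The argument solves the state recursion, derives the covariances at every lag in two lemmas and two corollaries, and factorizes the limit of a projected data matrix $O$. It then passes to the limit in the singular vectors of $O$, which requires a perturbation argument that is not given there. We know of no other proof of this theorem.

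In this paper, we derive the theorem from one elementary inequality for finite samples. Two points about its statement should be made at the outset. First, the printed statement keeps $q=\rank(O)$ singular vectors, whereas its proof works with $q=n$. With $q=\rank(O)$ the statement is false. We prove it with $q=n$ and determine exactly when the printed version holds. Second, Ref.~\cite{TKY} obtains the convergence of the sample covariances by invoking ergodicity and the law of large numbers. Whiteness of the observation noise is not enough for this, so we state that convergence as an assumption, and we also prove it for an ergodic state with independent, identically distributed (i.i.d.) noise.

Section~\ref{sec:background} recalls the setting and the algorithm. Section~\ref{sec:main} contains the proof. Section~\ref{sec:examples} gives two examples showing that neither of the above points can be avoided. Section~\ref{sec:discussion} compares the proof with earlier work, and Section~\ref{sec:conclusion} concludes.

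\section{Background}\label{sec:background}

\subsection{Stochastic Koopman operator and noisy observables}

Let $x_{t+1}=f(x_t,\omega_t)$, $t\ge0$, be a random dynamical system on a probability space $(\mathcal M,\mu)$. The initial state has law $\mu$, and each $\omega_t$ is a copy of a random element $\omega$ and is independent of $(x_0,\dots,x_t)$. The stochastic Koopman operator is $\mathcal K\phi(x)=\mathbb E[\phi(f(x,\omega))]$. Let the components of $g:\mathcal M\to\mathbb C^n$ span an invariant subspace, so that $\mathcal Kg=Kg$ for a matrix $K\in\mathbb C^{n\times n}$. With $g_t=g(x_t)$, the model for the observations $h_t$ is
\begin{equation}\label{eq:model}
g_{t+1}=Kg_t+e_t,\qquad h_t=g_t+w_t .
\end{equation}
The first equation defines the process noise $e_t$, and $w_t$ is the observation noise. Probabilities and expectations refer to the initial state and both noises jointly. For random column vectors we write $\langle a,b\rangle=\mathbb E[ab^\ct]$.

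\subsection{Subspace DMD}

Given a sample size $m>n$, put $Y_t=\begin{bmatrix}h_t&\cdots&h_{t+m-1}\end{bmatrix}\in\mathbb C^{n\times m}$.

\begin{algorithm}[Subspace DMD \cite{TKY}, with $q=n$]\label{alg}\leavevmode
\begin{enumerate}
\item Form $Y_p=\begin{bmatrix}Y_0\\Y_1\end{bmatrix}$ and $Y_f=\begin{bmatrix}Y_2\\Y_3\end{bmatrix}$.
\item Set $O=Y_fP$, where $P=Y_p^\dagger Y_p$ is the orthogonal projection onto the row space of $Y_p$.
\item Truncate a singular value decomposition (SVD) of $O$ to its $n$ leading terms, obtaining $\hat O=USV^\ct=OVV^\ct$ with $U\in\mathbb C^{2n\times n}$. Ties may be broken arbitrarily.
\item Split $U$ into its upper and lower halves $U_1$ and $U_2$, and return $A=U_2U_1^\dagger$.
\end{enumerate}
\end{algorithm}

Here $\dagger$ denotes the Moore--Penrose pseudoinverse. The remaining steps of the algorithm in Ref.~\cite{TKY} compute eigenvalues and eigenvectors of $A$.

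\subsection{Facts on singular values}

We use the spectral norm. For a matrix $X$ with $n$ rows, let $\smin(X)=\min_{\|z\|=1}\|z^\ct X\|$. It is immediate from this definition that
\begin{equation}\label{eq:smin}
\smin(X')\ge\smin(X)-\|X-X'\|,\qquad \|BX\|\ge\|B\|\,\smin(X).
\end{equation}
We also use the Eckart--Young--Mirsky inequality \cite{Eckart36,Mirsky60}:
\begin{equation}\label{eq:ey}
\|O-\hat O\|\le\|O-B\|\quad\text{whenever }\rank(B)\le n .
\end{equation}
It holds because the span of the first $n+1$ right singular vectors of $O$ contains a unit vector $v$ with $Bv=0$, and $\|Ov\|$ is at least the $(n+1)$th singular value, which equals $\|O-\hat O\|$.

\section{Convergence with noisy observations}\label{sec:main}

\subsection{Assumptions on noise}

\begin{assumption}\label{as:white}
The vectors $g_t$ and $w_t$ are square integrable, and there are matrices $G,Q,R$ such that, for $0\le j\le t$,
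\begin{equation*}
\langle g_t,g_t\rangle=G,\quad
\langle w_t,w_j\rangle=Q\delta_{tj},\quad
\langle e_t,w_j\rangle=R\delta_{tj},\quad
\langle e_t,g_j\rangle=\langle w_t,g_j\rangle=0 .
\end{equation*}
\end{assumption}

All of this is assumed in Ref.~\cite{TKY}. The first identity is part of Assumption~4 there, and the next two are part of Assumption~3. The last ones hold there because $\omega_t$ and $w_t$ are each independent of $(x_0,\dots,x_t)$, so that $e_t$ and $w_t$ have conditional mean zero given these states.

\begin{assumption}\label{as:erg}
With probability one, $\frac1mY_aY_b^\ct\to\langle h_a,h_b\rangle$ as $m\to\infty$, for $0\le a,b\le3$.
\end{assumption}

This is the form in which ergodicity and the law of large numbers enter the original proof; see also Eq.~(5.2) of Ref.~\cite{Wanner22}. By Birkhoff's theorem it holds whenever $(h_t)$ is stationary and ergodic, even if the white noise is dependent. For i.i.d.\ noise it follows from the ergodicity of the state alone, which is Assumption~1 of Ref.~\cite{TKY}. We record this standard fact as a lemma and prove it in the Appendix.

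\begin{lemma}\label{lem:erg}
Let $h_0$ be square integrable, and let the pairs $(\omega_t,w_t)$ be i.i.d.\ and independent of $x_0$. Suppose that $\frac1m\sum_{t<m}\phi(x_t)\to\int\phi\,d\mu$ with probability one for each bounded measurable $\phi$. Then Assumption~\ref{as:erg} holds.
\end{lemma}

\subsection{Statistics of the residual}

Since $h_{t+1}=Kg_t+e_t+w_{t+1}$, Assumption~\ref{as:white} gives $\langle h_{t+1},h_j\rangle=K\langle g_t,h_j\rangle+R\delta_{tj}$ for $j\le t$. Moreover, $\langle g_t,h_j\rangle$ equals $G$ if $j=t$ and $\langle h_t,h_j\rangle$ if $j<t$. Therefore
\begin{equation}\label{eq:stat}
\langle h_{t+1},h_t\rangle=KG+R,\qquad
\langle h_{t+1}-Kh_t,\,h_j\rangle=0\quad(j<t).
\end{equation}

\subsection{Convergence of subspace DMD}

\begin{theorem}[Takeishi, Kawahara, and Yairi \cite{TKY}, with $q=n$]\label{thm}
Let Assumptions~\ref{as:white} and~\ref{as:erg} hold. Suppose that $\rank(KG+R)=n$ and that, with probability one, $\rank(Y_p)=2n$ for some $m$. Then $A=U_2U_1^\dagger\to K$ with probability one as $m\to\infty$.
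\end{theorem}

\begin{proof}
Put $X=Y_2P$ and $N=(Y_3-KY_2)P$, so that
\begin{equation*}
O=\begin{bmatrix}X\\KX\end{bmatrix}+\begin{bmatrix}0\\N\end{bmatrix},
\end{equation*}
and let $\sigma=\smin(X)$ and $\varepsilon=\|N\|$.

\emph{Step 1: if $\varepsilon<\sigma$, then}
\begin{equation}\label{eq:bound}
\|A-K\|\le\frac{\varepsilon}{\sigma-\varepsilon}.
\end{equation}
The first summand of $O$ has rank at most $n$, so $\|O-\hat O\|\le\varepsilon$ by Eq.~\eqref{eq:ey}. Hence the upper half $\hat X=XVV^\ct=U_1SV^\ct$ of $\hat O$ satisfies $\smin(\hat X)\ge\sigma-\varepsilon>0$. In particular $U_1$ is invertible, and $A\hat X=U_2SV^\ct$ is the lower half of $\hat O$, namely $K\hat X+NVV^\ct$. By Eq.~\eqref{eq:smin},
\begin{equation*}
\|A-K\|(\sigma-\varepsilon)\le\|(A-K)\hat X\|=\|NVV^\ct\|\le\varepsilon .
\end{equation*}

\emph{Step 2: $\varepsilon/\sigma\to0$ with probability one.}
Let $p_0,p_1,\dots$ be the columns of $Y_p$. The matrix $\Sigma=\langle p_t,p_t\rangle$ does not depend on $t$, by Eq.~\eqref{eq:stat} and $\langle h_t,h_t\rangle=G+Q$. It is positive definite: if $z^\ct\Sigma z=0$, then almost surely $z^\ct Y_p=0$ for all $m$, and so $z=0$. Let $Z$ be either $Y_3-KY_2$ or $Y_2$, and let $y$ be its first column. By Assumption~\ref{as:erg}, with probability one $Y_pY_p^\ct$ is eventually invertible and
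\begin{equation*}
\frac{(ZP)(ZP)^\ct}{m}
=\frac{ZY_p^\ct}{m}\left(\frac{Y_pY_p^\ct}{m}\right)^{-1}\frac{Y_pZ^\ct}{m}
\;\to\;\langle y,p_0\rangle\,\Sigma^{-1}\langle y,p_0\rangle^\ct .
\end{equation*}
Now use Eq.~\eqref{eq:stat}. For $y=h_3-Kh_2$ the limit is zero, so $\varepsilon^2/m\to0$. For $y=h_2$ it is positive definite, since $\langle h_2,p_0\rangle$ contains the invertible block $KG+R$. Thus $\sigma^2/m$ has a positive limit, and Eq.~\eqref{eq:bound} gives $A\to K$.
\end{proof}

\begin{remark}\label{rem:rank}
The condition on $\rank(Y_p)$ can be dropped. Choose a maximal set of components of $p_0$ that are linearly independent in $L^2$. Because $\Sigma$ does not depend on $t$, the other rows of $Y_p$ are almost surely fixed linear combinations of the chosen rows. Deleting them changes neither $P$ nor the rank of $\langle h_2,p_0\rangle$, and it makes $\Sigma$ positive definite. The rest of the proof is unchanged.
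\end{remark}

\begin{remark}\label{rem:det}
Step~1 is deterministic. It holds for any data and with any $n\times n$ matrix in place of $K$.
\end{remark}

\subsection{Role of the truncation}

The estimator printed in Ref.~\cite{TKY} is $U_{q2}U_{q1}^\dagger$. Here $U_{q1}$ and $U_{q2}$ are the halves of the matrix $U_q$ of all $q=\rank(O)$ left singular vectors with nonzero singular value. The next proposition, which Theorem~\ref{thm} does not need, expresses this estimator through $A$.

\begin{proposition}\label{prop}
If $\varepsilon<\sigma$, then $U_{q2}U_{q1}^\dagger=(I-\Pi)A$, where $\Pi$ is the orthogonal projection onto $W=\{v\in\mathbb C^n:(0,v)\in\operatorname{range}(O)\}$. Moreover, $\dim W=q-n$.
\end{proposition}

\begin{proof}
Since $q\ge\rank(X)=n$, the range of $O$ contains the range of $U$, which is the graph of $A$. It therefore consists of the vectors $(u,Au+v)$ with $u\in\mathbb C^n$ and $v\in W$, which gives the dimension of $W$. Now $U_{q1}^\dagger u$ is the shortest solution $c$ of $U_{q1}c=u$, and $U_q$ is an isometry onto the range of $O$. Hence $U_qU_{q1}^\dagger u$ is the shortest vector of that range with upper half $u$. Its lower half is the shortest vector of $Au+W$, namely $(I-\Pi)Au$.
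\end{proof}

Under the hypotheses of Theorem~\ref{thm}, we thus have $U_{q2}U_{q1}^\dagger=K-\Pi K+o(1)$ with probability one. The printed limit holds exactly when $\Pi K\to0$, so Theorem~\ref{thm} recovers it in every case in which it is true. For invertible $K$, this condition says that $q=n$ for all large $m$. Note that $K$ is always invertible when $R=0$, because $\rank(KG+R)=n$.

\section{Examples}\label{sec:examples}

Both examples use the stationary ergodic system
\begin{equation*}
x_{t+1}=\tfrac12x_t+\omega_t,\qquad g(x)=x,
\end{equation*}
with independent real variables $x_0\sim\mathcal N(0,1)$ and $\omega_t\sim\mathcal N(0,3/4)$. The observation noise is independent of these variables. Thus $n=1$, $K=1/2$, $G=1$, $R=0$, and $KG+R\ne0$.

\subsection{Failure without truncation}

Let the $w_t$ be i.i.d.\ standard normal, so that all the assumptions of Ref.~\cite{TKY} hold. For $m\ge2$, $\det(Y_fY_p^\ct)$ is a polynomial in $h_0,\dots,h_{m+2}$. It does not vanish at $(1,0,1,0,\dots)$, where $Y_f=Y_p$ has rank two. The observations have a joint density, so it is almost surely nonzero. Since $OY_p^\ct=Y_fY_p^\ct$, both $Y_p$ and $O$ have rank two. Then $U_q$ is unitary, its rows are orthonormal, and
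\begin{equation*}
U_{q2}U_{q1}^\dagger=U_{q2}U_{q1}^\ct=0\ne K\qquad\text{for every }m\ge2 .
\end{equation*}
The limit of $OO^\ct/m$ has rank one, but the rank of $O$ does not tend to one.

\subsection{Failure for nonergodic white noise}

Let $w_t=13e^{i\varphi}\lambda^t$ with $\lambda=e^{i\theta}$, where $\varphi$ and $\theta$ are independent and uniform on $[0,2\pi)$. This noise has mean zero and is white, so Assumption~\ref{as:white} holds. Also $\rank(Y_p)=2$ almost surely, because, given $\varphi$ and $\theta$, the minor $h_0h_2-h_1^2$ is a nonzero polynomial in $x_0,x_1,x_2$.

The observation noise cancels in $Y_{a+1}-\lambda Y_a$. Since $\frac1m\sum_{t<m}x_t^2\to1$, we have almost surely
\begin{equation*}
\|Y_{a+1}-\lambda Y_a\|\le(2+o(1))\sqrt m\quad(a=1,2),\qquad
\|Y_1\|\ge(12-o(1))\sqrt m .
\end{equation*}
Apply Eq.~\eqref{eq:bound} with $\lambda$ in place of $K$ (Remark~\ref{rem:det}). Then $\varepsilon\le(2+o(1))\sqrt m$, and $Y_1P=Y_1$ gives
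\begin{equation*}
\sigma=\|Y_2P\|\ge\|Y_1\|-\|Y_2-\lambda Y_1\|\ge(10-o(1))\sqrt m .
\end{equation*}
Hence $\limsup|A-\lambda|\le1/4$. As $|\lambda|=1$, the estimate $A$ does not tend to $1/2$. Ergodicity of the state and whiteness of the noise therefore cannot replace Assumption~\ref{as:erg}.

\section{Discussion}\label{sec:discussion}

\subsection{Relation to instrumental variables and total least squares}

Both steps of the proof rest on classical ideas. Step~2 is the usual consistency argument for instrumental variables, with lagged observations as instruments, an idea that goes back to Reiers{\o}l \cite{Reiersol41}. Wanner and Mezi\'c use it in Proposition~5.2 and Corollary~5.5 of Ref.~\cite{Wanner22} for the estimator $(Y_3Y_1^\ct)(Y_2Y_1^\ct)^\dagger$. That estimator involves neither $O$ nor its singular vectors, so those results do not give Theorem~\ref{thm}.

Step~1 views $A$ as the total-least-squares fit \cite{Golub80} of $Y_3P$ to $Y_2P$. The description of that fit through the projection $VV^\ct$ is developed by Fierro and Bunch \cite{Fierro96} and used for DMD by Hemati \etal~\cite{Hemati17}. Equation~\eqref{eq:bound} is an elementary perturbation bound for this fit, and we claim no priority for it as a matrix inequality. In econometrics, the combination of the two ideas is known as symmetrically normalized instrumental-variable estimation \cite{Alonso99}.

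\subsection{Relation to other convergence proofs}

Compared with Ref.~\cite{TKY}, Eq.~\eqref{eq:stat} replaces the solution formula for $g_t$, the two covariance lemmas, and their corollaries. Step~1 replaces the block factorization and the limit of the singular vectors.

The separation of statistical from algebraic arguments in subspace methods was emphasized by Benveniste and Mevel \cite{Benveniste07}. The algebraic part is commonly done in two stages: one first shows that the computed singular subspace is close to the true one, and then that the matrix read off from it is stable, as in the analysis of ESPRIT in Ref.~\cite{Li20}. The closest argument to Step~1 that we know of is that of Huang and Liu for ESPRIT, in Lemmas~2.3 and~2.4 of Ref.~\cite{Huang26}, and it could be adapted to the present problem. It also multiplies the data by the leading right singular vectors. It then bounds their angle to the true row space, constructs a change of basis, and perturbs the shift equation. In Step~1, the single comparison of $\hat O$ with a matrix of rank at most $n$ takes the place of the angle estimate and the change of basis.

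\section{Conclusion}\label{sec:conclusion}

The convergence of subspace DMD follows from two facts: the residual $h_{t+1}-Kh_t$ is uncorrelated with the observations before time $t$, and the truncated SVD is a best low-rank approximation. The resulting proof allows correlated process and observation noise, yields the finite-sample bound~\eqref{eq:bound}, and extends to rank-deficient past data. The truncation to $n$ singular vectors cannot be omitted from the statement.

\appendix*
\section{Proof of Lemma~\ref{lem:erg}}

The lemma amounts to the ergodicity of the skew product, which is well known \cite{Kifer86}. We use two textbook results \cite{Durrett19}. L\'evy's zero--one law states that $\Pr(B\mid\mathcal F_t)\to1_B$ almost surely if $(\mathcal F_t)$ is a filtration and $B$ lies in the $\sigma$-field it generates. Birkhoff's theorem states that $\frac1m\sum_{t<m}F\circ T^t\to\mathbb E[F]$ almost surely if $F$ is integrable and $T$ is probability preserving and ergodic.

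Put $\xi_t=(\omega_t,w_t)$ and $T(x_0,\xi_0,\xi_1,\dots)=(x_1,\xi_1,\xi_2,\dots)$. For bounded measurable $\phi$ we have $\mathbb E[\mathcal K\phi(x_t)]=\mathbb E[\phi(x_{t+1})]$. Averaging over $t$ and using dominated convergence gives $\int\mathcal K\phi\,d\mu=\int\phi\,d\mu$. Thus $x_1$ has law $\mu$. It is also independent of $(\xi_1,\xi_2,\dots)$, so $T$ preserves probability.

Let $B=T^{-1}B$ be an invariant event, and put $\phi(x)=\Pr\bigl((x,\xi_0,\xi_1,\dots)\in B\bigr)$. By invariance, independence, and L\'evy's law,
\begin{equation*}
\phi(x_t)=\Pr(B\mid x_0,\xi_0,\dots,\xi_{t-1})\to1_B\quad\text{almost surely}.
\end{equation*}
By hypothesis, the time averages of $\phi(x_t)$ tend to the constant $\int\phi\,d\mu$. Hence $1_B$ is almost surely constant, and $T$ is ergodic. Since $h_t=h_0\circ T^t$, Birkhoff's theorem applied to the entries of $h_ah_b^\ct$ gives Assumption~\ref{as:erg}. \qed

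\end{document}
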